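# Sharp Energy–Variance Limits for an Interconnected SDE – Parabolic PDE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear Stochastic Differential Equation (SDE) with constant coefficients, whose scalar input is the temperature at one point of a heat conductor. The conductor is a rod with boundary control or a smooth convex body with interior control, and the point lies at distance $\ell>0$ from the actuator. We show that, for a large control energy $\mathcal E$, the conductor acts as an input delay of length $2\ell^2/(\pi\log\mathcal E)$, and we derive two sharp laws. First, for two classes of quadratic costs, the optimal cost exceeds that of direct actuation by this delay times an explicit constant, up to $o(1/\log\mathcal E)$. Second, we characterize the SDEs whose terminal second moment can be made arbitrarily small from every initial state. For those with nonzero noise, and any nonzero initial state, exact steering to zero is impossible, and the least second moment at time $T$ is
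$$\exp\big(-(\log\mathcal E)^{\alpha+o(1)}\big),\qquad \alpha=\exp\frac{(2\nu+1)\pi T}{2\ell^2},$$
where $\nu$ is an explicit structural integer. In both laws, an explicit feedback attains the bound.

## I. Introduction

When a noisy process is actuated through a Partial Differential Equation (PDE), a correction needs time to reach it, and noise accumulates in the meantime. For input delays and hyperbolic PDEs, this leaves a variance that no controller can remove [2]–[4].

Velho, Auriol, Boussaada and Bonalli [1] introduced the parabolic version of the problem. They solve a regularized Linear Quadratic (LQ) problem and prove that its spectral approximations converge. Gamrani and Auriol [5] treat nonlinear dynamics and higher-dimensional domains, with error bounds. These works compute controllers for given weights. They leave open how much noise can be removed through a diffusion, and at what price. Heat propagates at infinite speed, so there is no transport delay, but high frequencies are strongly damped.

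Two other lines of work are close to this question. For a deterministic target known in advance, Bárcena-Petisco and Zuazua [6] bound the cost of approximately tracking an output of the heat equation. Davron and Lissy [7] characterize the exactly trackable outputs using Hardy spaces. In the stochastic setting, Huang and Liu [8] recently showed that a heat equation with space-dependent multiplicative noise can fail to be null controllable by one drift control. Their proof combines a Gaussian kernel bound with the divergence of $\int dx/(x\log x)$. The same divergence underlies our obstruction, but [8] gives neither a sharp rate nor a matching controller.

We determine the trade-off between energy and performance, for a constant-coefficient SDE with one scalar input and one Brownian motion. There are three contributions.

1. **The effective delay.** With energy $e^{2L}$, and an output that is not exponentially large, the conductor has a dead time $\ell^2/(\pi L)$. An explicit filter attains it (Section III). Gaussian kernel bounds give only $\ell^2/(4L)$. The difference matters, since this constant enters $\alpha$ exponentially.
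2. **The quadratic cost.** We compute the term of order $1/\log\mathcal E$ in the optimal cost (Theorem 6). This covers input-dependent noise with a positive definite terminal weight, as in the example of [1]. It also covers input-independent noise with no terminal weight, when the running cost penalizes the input direction.
3. **The terminal second moment.** We classify all such SDEs and prove the law stated in the abstract (Theorem 7). Its lower bound fails for every finite-dimensional model of the actuator (Remark 8).

To our knowledge, both laws are new. The idea that attenuation forces a phase lag goes back to Bode [9], and the cheap control limit to Kwakernaak and Sivan [10]. Our controls use the flatness approach [11].

Section II states the problem, and Section III compares the PDE with a delay. Sections IV and V prove the two laws. Section VI gives examples.

## II. Problem Formulation

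### A. Notations

Let $W$ be a scalar Brownian motion, $\mathcal F$ its augmented filtration, and $T>0$. The space $L^2_{\mathcal F}$ consists of the progressively measurable processes with $\|f\|^2=\mathbb E\int_0^T|f_t|^2dt<\infty$.

We write $*$ for causal convolution and $\hat f(z)=\int_0^\infty e^{-zt}f(t)dt$. On $\Re z\ge0$, the quantity $\Re\sqrt z$ increases with $\Re z$ and is at least $\sqrt{|z|/2}$. The letter $K$ denotes a positive constant that may change from line to line. It is independent of the control and of the large parameters $L$, $L_0$, $\mathcal E$.

### B. Control system

We consider
$$dX_t=(AX_t+By_t)dt+(CX_t+Dy_t)dW_t,\qquad y=y^0+k*U, \tag{1}$$
with $A,C\in\mathbb R^{d\times d}$ and $B,D,X_0\in\mathbb R^d$. The control $U\in L^2_{\mathcal F}$ takes values in a separable Hilbert space $\mathcal U$. The deterministic function $y^0$ is the free response of the PDE. The kernel $k:[0,\infty)\to\mathcal U^*$ is continuous and exponentially bounded. We set $H=\hat k$ and $N_t=CX_t+Dy_t$.

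Throughout, we assume that the following hold for some $\ell>0$.

- **(H1)** For each $b\in(0,\ell)$, $|H(z)|\le Ke^{-b\Re\sqrt z}$ on some right half-plane.
- **(H2)** For each $b>\ell$, there is $\phi\in\mathcal U$ with $|H(z)\phi|\ge K^{-1}e^{-b\Re\sqrt z}$ on some right half-plane.
- **(H3)** $y^0$ belongs to $H^1(0,T)$ and is real analytic on $(0,\infty)$.

Multiplying $H$ by a nonzero rational function preserves (H1) and (H2).

**Proposition 1.** *Let $c\in\mathbb R$ and let $\Delta$ be the Neumann Laplacian. Then (H1)–(H3) hold in the following cases.*

*(a) $u_t=u_{xx}+cu$ on $(0,\ell)$, with $u_x(t,0)=0$, $u_x(t,\ell)=U_t$, $y_t=u(t,0)$ and $u_0\in\mathrm{Dom}(\Delta)$. For $\ell=1$, this is the system of [1].*

*(b) $u_t=\Delta u+cu+\mathbf 1_{\mathcal O_c}U$ on a smooth bounded convex domain $\mathcal O\subset\mathbb R^n$, with $\mathcal O_c\subset\mathcal O$ open and nonempty, $\mathcal U=L^2(\mathcal O_c)$, and $u_0\in\mathrm{Dom}(\Delta^m)$ for some $m>1+n/4$. Here $y_t=u(t,x_0)$ with $x_0\in\mathcal O$ and $\ell=\mathrm{dist}(x_0,\mathcal O_c)>0$.*

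*Proof.* The heat semigroup is analytic. On $(0,T]$ we have $|\dot y^0|\le Kt^{-1/4}$ in case (a), and $|\dot y^0|\le K$ in case (b) by Sobolev embedding. This gives (H3). Since $\sqrt{z-c}-\sqrt z\to0$, we may take $c=0$ to check (H1) and (H2). In case (a), they follow from $H(z)=1/(\sqrt z\sinh(\ell\sqrt z))$.

In case (b), $H(z)\phi=v(x_0)$ with $v=(z-\Delta)^{-1}\phi$. Let $\mathcal B$ be the ball of small radius $\rho$ around $x_0$. The mean value formula for $\Delta v=zv$ and the spectral theorem give
$$m_\rho(z)H(z)\phi=\int_{\mathcal B}v=\frac1{\sqrt z}\int_0^\infty e^{-t\sqrt z}\,\langle\cos(t\sqrt{-\Delta})\phi,\mathbf 1_{\mathcal B}\rangle\,dt,$$
where $m_\rho(z)=\int_{|x|<\rho}e^{x_1\sqrt z}dx\sim Kz^{-(n+1)/4}e^{\rho\sqrt z}$. The bracket is bounded by $K|\phi|$. It vanishes for $t<\ell-\rho$, by the finite speed of waves. This gives (H1).

For (H2), take $x'\in\mathcal O_c$ with $\ell_1=|x'-x_0|<b$. Let $\phi$ be the indicator of the ball of radius $\rho$ around $x'$. By convexity,
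$$\ell_2=\min_{x\in\partial\mathcal O}(|x-x_0|+|x-x'|)>\ell_1 .$$
By finite speed again, the bracket equals its counterpart in $\mathbb R^n$ for $t<\ell_2-2\rho$. Hence
$$m_\rho H\phi=m_\rho^2\,G_z(\ell_1)+O\big(e^{-(\ell_2-2\rho)\Re\sqrt z}\big),$$
where $G_z(\ell_1)\sim Kz^{(n-3)/4}e^{-\ell_1\sqrt z}$ is the free Green function. The first term dominates, and (H2) follows. ∎

### C. Optimal control problems

For symmetric matrices $Q,G\ge0$, let
$$J(U)=\mathbb E\Big[\int_0^TX_t^\top QX_t\,dt+X_T^\top GX_T\Big].$$
We study
$$\mathcal J(\mathcal E)=\inf_{\|U\|^2\le\mathcal E}J(U),\qquad \mathcal V(\mathcal E)=\inf_{\|U\|^2\le\mathcal E}\mathbb E|X_T|^2$$
as $\mathcal E\to\infty$. The cost of [1] is $J(U)+r\|U\|^2$. *Direct actuation* means that $y$ may be any element of $L^2_{\mathcal F}$.

## III. Recasting the PDE as a Vanishing Delay

### A. An auxiliary function

Set $\tau_*=\ell^2/\pi$. For $\Re z>0$, define
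$$\psi(z)=\frac{2z}{\pi}\int_2^\infty\frac{\sqrt{\omega/2}-1}{\omega^2+z^2}\,d\omega .$$
This function extends analytically to $|z|<2$, with $\psi(0)=0$ and
$$\psi'(0)=\frac1\pi\int_1^\infty\frac{\sqrt v-1}{v^2}dv=\frac1\pi .$$
Its real part is the Poisson integral of $(\sqrt{|\omega|/2}-1)_+$, whereas $\Re\sqrt z$ is the Poisson integral of $\sqrt{|\omega|/2}$. Therefore
$$\Re\sqrt z-1\le\Re\psi(z)\le\Re\sqrt z,\qquad \Re\psi(z)\ge\psi(\Re z). \tag{2}$$
For the last inequality, note that the boundary function is a positive superposition of indicators of sets $\{|\omega|>a\}$. On a vertical line, the Poisson integral of each such indicator is smallest at the real point.

### B. The dead time

**Lemma 2.** *Let $g$ be a kernel satisfying (H1), let $v$ be deterministic and square integrable, and let $f=g*v$.*

*(i) Let $\tau_0=\ell^2/128$. For large $L$ and $t\le\tau_0/L$, we have $|f(t)|^2\le e^{-3L}\int_0^t|v|^2$.*

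*(ii) For each $\tau\in(0,\tau_*)$, there are $M>\tau$ and $\theta>0$ such that, for large $L$,*
$$\int_0^{\tau/L}f^2\le e^{-\theta L}\Big(\int_{\tau/L}^{M/L}f^2+e^{-2L}\int_0^{M/L}|v|^2\Big).$$

*The thresholds on $L$ do not depend on $v$.*

*Proof.* (i) Laplace inversion on $\Re z=\sigma$ gives $|g(t)|\le Ke^{\sigma t-b\sqrt\sigma/2}$ for large $\sigma$. With $b=\ell/2$ and $\sqrt\sigma=b/(4t)$, we get $|g(t)|\le Ke^{-\ell^2/(64t)}$ for small $t$. Apply the Cauchy–Schwarz inequality.

(ii) Choose $b<\ell$ with $b^2/\pi>\tau$. Then choose $x,\kappa>0$ so small that
$$\theta=\psi(b^2x)-\tau(x+\kappa)>0 .$$
Let $M=\max(2\tau,2/\kappa)$ and $\sigma=\kappa L^2$. By causality, we may set $v=0$ after time $M/L$. In this proof, norms are those of $L^2(0,\infty)$ unless indicated otherwise. Put
$$a=\|f\|_{L^2(0,M/L)}+e^{-L}\|v\| .$$
By (H1), $\|e^{-\sigma_0t}f\|\le K\|v\|$ for a fixed $\sigma_0\ge0$. Since $\sigma M/L\ge2L$, it follows that $\|e^{-\sigma t}f\|\le a$ for large $L$.

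Consider
$$\Phi(z)=\hat f(z+\sigma)\exp\big(L\psi(b^2z/L^2)\big).$$
By (2) and (H1), $|\Phi(z)|\le K|\hat v(z+\sigma)|$. So $\Phi$ belongs to the Hardy space $H^2$ of the right half-plane. On the imaginary axis, the exponential has modulus $\max(1,e^{b\sqrt{|\omega|/2}-L})$. Thus
$$|\Phi(i\omega)|\le|\hat f(\sigma+i\omega)|+Ke^{-L}|\hat v(\sigma+i\omega)|,$$
and $\|\Phi\|_{H^2}\le Ka$.

On the line $\Re z=xL^2$, the last inequality in (2) and Plancherel's theorem give
$$\|e^{-(x+\kappa)L^2t}f\|\le Ke^{-L\psi(b^2x)}a .$$
Hence $\|f\|_{L^2(0,\tau/L)}\le Ke^{-\theta L}a$. Square this, and absorb the term $\int_0^{\tau/L}f^2$ contained in $a^2$. ∎

### C. A filter that attains the dead time

**Lemma 3.** *Let $g$ satisfy (H2) and let $b>\ell$. Let $f$ be real, smooth on $\mathbb R$ and compactly supported in $[0,\infty)$, with $|\hat f(i\omega)|\le ae^{-b\sqrt{|\omega|/2}}$. Then $f=g*v$ for a continuous $v$ that depends linearly on $f$, and $\sup_{[0,T]}|v|\le Ka$.*

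*Proof.* The Phragmén–Lindelöf principle gives $|\hat f(z)e^{b\sqrt z}|\le a$ on $\Re z\ge0$. Take $b'\in(\ell,b)$ and the corresponding $\phi$ in (H2). On a right half-plane,
$$|\hat f(z)/(\hat g(z)\phi)|\le Kae^{-(b-b')\Re\sqrt z}.$$
Let $v$ be $\phi$ times the inverse Laplace transform of this quotient. ∎

**Lemma 4.** *Let $\tau>\tau_*$. There exist $b>\ell$, $M>\tau$, $\theta>0$ and a smooth probability density $\beta$ supported in $[0,\tau]$ with the following property. For large $L$, there is a real $\varphi_L\in C^\infty(\mathbb R)$, supported in $[0,M/L]$ and of integral one, such that:*

*(a) $L^{-1}\varphi_L(\cdot/L)\to\beta$ uniformly, together with each derivative;*

*(b) $|\varphi_L^{(j)}(t)|\le K_je^{-\theta L}$ for $t\ge\tau/L$ and $j\ge0$;*

*(c) $|\hat\varphi_L(z)|\le e^{L-b\sqrt{|\Im z|/2}}$ for $\Re z\ge-L$.*

*Proof. Step 1: a filter with a small tail.* Choose $b>\ell$ and $\rho\in(0,1)$ with $b^2/(\pi\rho)<\tau$. Put $\Psi(z)=\rho\,\psi(b^2z/\rho^2)$, so that $\Psi'(0)=b^2/(\pi\rho)$ and $\Re\Psi(z)\ge b\Re\sqrt z-\rho$. Choose $\kappa,\delta>0$ so small that
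$$0<\Psi'(\kappa)<\tau-\delta,\qquad \rho_1=\rho+\Psi(\kappa)+\kappa\delta<1 .$$
Let $\beta_0$ be a smooth probability density supported in $[0,\delta]$. For $\Re z>-\kappa L^2$, define
$$\hat\varphi^0(z)=\hat\beta_0(z/L)\exp\big(L\Psi(\kappa)-L\Psi(\kappa+z/L^2)\big).$$
Then
$$|\hat\varphi^0(z)|\le e^{\rho_1L-b\Re\sqrt{z+\kappa L^2}}\le e^{\rho_1L-b\sqrt{|\Im z|/2}}. \tag{3}$$
By the Paley–Wiener theorem, this is the transform of a real smooth causal function $\varphi^0$ of integral one, with $e^{\kappa L^2t}\varphi^0\in L^2$.

At $z=iL\xi$, the exponential factor has modulus at most one by (2), and it tends to $e^{-i\Psi'(\kappa)\xi}$. Since $\hat\beta_0$ decays rapidly, dominated convergence gives (a) for $\varphi^0$, with $\beta=\beta_0(\cdot-\Psi'(\kappa))$.

For $0<x<\kappa$, inversion on $\Re z=-xL^2$ and (2) give
$$|\partial_t^j\varphi^0(t)|\le K_jL^{j+1}\exp\big(-xL^2t+L[x\delta+\Psi(\kappa)-\Psi(\kappa-x)]\big).$$
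For small $x$, the square bracket is less than $x\tau$. This gives (b) for $\varphi^0$, with some $\theta\in(0,1)$.

*Step 2: removal of the tail.* We use the classical cutoff of [12, Section 1.3]. Let $\vartheta$ be the distribution function of a sum of independent uniform variables on the intervals $[0,6b^2/n^2]$, for integers $n>L$. It increases from $0$ to $1$ within $[0,12b^2/L]$.

For $\Re z\ge0$, each factor of $\widehat{\vartheta'}(z)$ has modulus at most $1$, and at most $1/3$ if $n\le b\sqrt{|z|}$. Hence
$$|\widehat{\vartheta'}(z)|\le e^{L+1-b\sqrt{|z|}} .$$

Let $M_0=6/\kappa$ and $\varphi^1(t)=\varphi^0(t)\vartheta(t-M_0/L)$. For $\Re z\ge-L$, Parseval's formula gives
$$\hat\varphi^1(z)=\frac1{2\pi}\int\hat\varphi^0(-\kappa L^2+i\xi)\,\frac{e^{-z'M_0/L}\,\widehat{\vartheta'}(z')}{z'}\,d\xi,\qquad z'=z+\kappa L^2-i\xi .$$
Here $\Re z'\ge\kappa L^2/2$, so $|e^{-z'M_0/L}|\le e^{-3L}$. By (3) and the subadditivity of the square root,
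$$|\hat\varphi^1(z)|\le Ke^{-L-b\sqrt{|\Im z|/2}} .$$
So the integral of $\varphi^1$ and each of its derivatives are $O(e^{-L})$. The function $\varphi_L=(\varphi^0-\varphi^1)/(1-\int\varphi^1)$ has all the required properties, for any $M>\max(\tau,M_0+12b^2)$. ∎

Set $\chi_L(t)=\int_t^\infty\varphi_L$ for $t\ge0$. This function equals $1$ at $t=0$, where all its derivatives vanish. It is zero after $M/L$. By (a), on $[0,\infty)$,
$$\|\chi_L\|_{L^1}\le K/L,\qquad \limsup_{L\to\infty}L\|\chi_L\|_{L^2}^2\le\tau. \tag{4}$$

### D. Decomposition along the noise

The following standard decomposition lets us apply these deterministic lemmas to adapted controls.

**Lemma 5.** *Every $f\in L^2_{\mathcal F}$ can be written as*
$$f_t=\bar f(t)+\int_0^tf^s(t-s)\,dW_s,$$
*where $\bar f=\mathbb Ef$ and $f^s\in L^2(0,T-s)$ is $\mathcal F_s$-measurable. For bounded deterministic $w$,*
$$\mathbb E\int_0^Tw|f|^2=\int_0^Tw|\bar f|^2+\mathbb E\int_0^T\!\!\int_0^{T-s}w(s+t)|f^s(t)|^2\,dt\,ds. \tag{5}$$
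*Moreover $(g*U)^s=g*U^s$. If $dV=a\,dt+b\,dW$ with $V_0$ deterministic and $a,b\in L^2_{\mathcal F}$, then $V^s(t)=b_s+\int_0^ta^s$.*

*Proof.* Apply martingale representation to $f$, viewed as a random element of $L^2(0,T)$. Since $f$ is adapted, the integrand at time $s$ vanishes on $(0,s)$. The rest follows from Itô's isometry and the stochastic Fubini theorem. ∎

## IV. The Optimal Quadratic Cost

### A. The directly actuated problem

We treat two cases. Both use the Riccati equation
$$\dot P+A^\top P+PA+C^\top PC+Q=RF^\top F,\qquad P(T)=G, \tag{6}$$
where $R$ is a scalar and $F$ is a row vector. In each case we define a tracking error $\varepsilon$ and an ideal noise coefficient $N^*$.

**Case (R): $D\ne0$ and $G>0$.** Set
$$R=D^\top PD,\qquad F=-R^{-1}(B^\top P+D^\top PC),\qquad \varepsilon=y-FX .$$
Let $X^*$ solve the SDE in (1) under the direct feedback $y=FX^*$, and put $N^*=(C+DF)X^*$.

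Because $D\neq0$, Itô's formula gives, for every input $y$,
$$\tfrac d{dt}\mathbb E|X_t|^2\ge-K\,\mathbb E|X_t|^2 . \tag{7}$$
As long as the solution of (6) exists, it represents the value function of the directly actuated problem. It is bounded above by the cost of $y=0$, and below by $K^{-1}I$ because of (7). It therefore exists on $[0,T]$, with $R>0$.

**Case (S): $D=0$, $G=0$ and $B^\top QB>0$.** Set
$$R=B^\top(Q+C^\top PC)B,\qquad F=-R^{-1}B^\top(Q+A^\top P+C^\top PC),\qquad \varepsilon=-FX .$$
In coordinates where $B=e_d$, regard the last coordinate of $X$ as a control for the other $d-1$. This is a standard LQ problem with control weight $Q_{dd}>0$ [13, Chapter 6]. Its Riccati matrix, bordered by zeros, solves (6), with $P\ge0$, $PB=0$ and $FB=-1$.

Let $X^*$ be the optimal trajectory of this reduced problem, with the control as last coordinate, so that $FX^*=0$. Put $N^*=CX^*$. If $d=1$, then $P=0$ and $X^*=0$.

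In both cases, Itô's formula gives
$$J(U)=J_*+\mathbb E\int_0^TR\,\varepsilon^2\,dt,\qquad J_*=X_0^\top P(0)X_0 . \tag{8}$$
The initial error $\varepsilon_0$ does not depend on $U$. Define
$$\Gamma=R(0)\,\varepsilon_0^2+\mathbb E\int_0^TR\,(FN^*)^2\,dt .$$

### B. The price of diffusion

**Theorem 6.** *Assume (H1)–(H3), and either (R) or (S). Then $J_*$ is the optimal cost under direct actuation, and*
$$\mathcal J(\mathcal E)=J_*+\frac{2\ell^2\,\Gamma+o(1)}{\pi\log\mathcal E}\quad\text{as }\mathcal E\to\infty,$$
$$\inf_U\big(J(U)+r\|U\|^2\big)=J_*+\frac{2\ell^2\,\Gamma+o(1)}{\pi\log(1/r)}\quad\text{as }r\to0 .$$

*Proof. Step 1: a tracking problem.* In case (R), put $g=k$ and $V=FX-y^0$. In case (S), put $g=1*k$ and $V=FX+g*U$. In both cases $g$ satisfies (H1) and (H2), and
$$\varepsilon=g*U-V,\qquad dV=a_t\,dt+FN\,dW,\qquad V_0=-\varepsilon_0 .$$
The drift is $a=(\dot F+FA)X+FBy-\dot y^0$ in case (R), and $a=(\dot F+FA)X-y^0$ in case (S).

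The difference $X-X^*$ solves a linear SDE with zero initial value, forced by $\varepsilon$. In case (S), this applies to its first $d-1$ coordinates, and the last one is a linear function of these and of $\varepsilon$. Hence
$$\|N-N^*\|\le K\|\varepsilon\|,\qquad \|a\|+\|V\|\le K(1+\|\varepsilon\|). \tag{9}$$

*Step 2: upper bound.* Fix $\tau>\tau_*$. Lemmas 3 and 4 give $v_L$ with $g*v_L=\varphi_L$ and $|v_L|\le Ke^L$ on $[0,T]$. Use the feedback
$$U=v_L*V. \tag{10}$$
The pair $(X,V)$ then solves a linear SDE with bounded memory kernels, which is well posed by Picard iteration. We have $\varepsilon=\varphi_L*V-V$. An integration by parts gives
$$-\varepsilon_t=\chi_L(t)V_0+\int_0^t\chi_L(t-s)F(s)N_s\,dW_s+(\chi_L*a)(t).$$
By (4) and (9), $\|\varepsilon\|\le KL^{-1/2}(1+\|\varepsilon\|)$. So $\|\varepsilon\|\le KL^{-1/2}$ for large $L$. Consequently $N\to N^*$, $\|\chi_L*a\|\le K/L$ and $\|U\|\le Ke^L$.

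Itô's isometry, (4) and the continuity of $R$ now yield
$$J(U)-J_*\le\frac{\tau\Gamma+o(1)}{L}.$$
Take $L=\frac12\log\mathcal E-O(1)$, and then let $\tau\downarrow\tau_*$. With (8), this also shows that $J_*$ is the infimum under direct actuation.

*Step 3: lower bound.* Fix $\tau<\tau_*$ and put $L=\frac12\log\mathcal E$. By Step 2, it suffices to consider controls with $\|U\|\le e^L$ and $\|\varepsilon\|\le KL^{-1/2}$. Then $f=g*U=\varepsilon+V$ is bounded in $L^2_{\mathcal F}$, by (9).

Let $\mathcal D=[0,T-M/L]\times[0,\tau/L]$. Apply Lemma 2(ii) to $\bar U$ and to each $U^s$. With (5), this gives
$$\int_0^{\tau/L}\bar f^2+\mathbb E\iint_{\mathcal D}f^s(t)^2\,ds\,dt\le Ke^{-\theta L}.$$
By Lemma 5,
$$\bar\varepsilon(t)=\varepsilon_0+\bar f(t)-\int_0^t\bar a,\qquad \varepsilon^s(t)=-F(s)N_s+f^s(t)-\int_0^ta^s .$$
On $[0,\tau/L]$ and $\mathcal D$, the two integral terms have total squared norm at most $(\tau/L)^2\|a\|^2$. Use (5) with $w=R$, keep only these two regions, and recall that $N\to N^*$. We obtain
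$$J(U)-J_*\ge\frac\tau L\Big(R(0)\varepsilon_0^2+\mathbb E\int_0^{T-M/L}R(FN)^2ds+o(1)\Big)=\frac{\tau\Gamma+o(1)}L,$$
uniformly over these controls. Let $\tau\uparrow\tau_*$.

*Step 4: the penalized cost.* For the upper bound, take $\mathcal E=1/(r\log^2r)$. For the lower bound, a control with $\|U\|^2>1/r$ costs at least $J_*+1$, and every other control costs at least $\mathcal J(1/r)$. ∎

The feedback (10) needs only the finite-dimensional equation (6) and a filter that does not depend on the coefficients of the SDE.

## V. The Optimal Terminal Second Moment

### A. Classification

Let $\mathcal K_j=\mathrm{span}(B,AB,\dots,A^{j-1}B)$, with $\mathcal K_j=\{0\}$ for $j\le0$. Consider the condition

**(K)** $D=0$, $\mathcal K_d=\mathbb R^d$, and $C\mathcal K_j\subset\mathcal K_j$ for all $j$.

If (K) holds and $C\ne0$, let $\nu\in\{0,\dots,d-1\}$ be the largest integer such that $C\mathcal K_j\subset\mathcal K_{j-\nu}$ for $1\le j\le d$.

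**Theorem 7.** *Assume (H1)–(H3).*

*(i) If (K) fails, then $\inf\mathbb E|X_T|^2>0$ for all $X_0$ outside a proper subspace, even under direct actuation.*

*(ii) If (K) holds and $C=0$, then every $X_0$ can be steered to $X_T=0$.*

*(iii) If (K) holds, $C\ne0$ and $X_0\ne0$, then $\mathcal V(\mathcal E)>0$ for all $\mathcal E$, $\mathcal V(\mathcal E)\to0$, and*
$$\lim_{\mathcal E\to\infty}\frac{\log\log(1/\mathcal V(\mathcal E))}{\log\log\mathcal E}=\alpha=\exp\frac{(2\nu+1)\pi T}{2\ell^2}.$$

In case (iii), reaching $\mathbb E|X_T|^2\le\epsilon$ therefore costs the energy $\exp\big((\log\frac1\epsilon)^{1/\alpha+o(1)}\big)$. Parts (i) and (ii) are elementary; see [14] for the controllability of directly actuated SDEs. The main statement is (iii).

When $\mathcal K_d=\mathbb R^d$, we use companion coordinates:
$$(Ax)_i=x_{i+1}\quad(i<d),\qquad B=e_d .$$
A change of coordinates does not affect the statement. The first coordinate of the mean satisfies $\varpi(\partial_t)\bar X_1=\bar y$, where $\varpi$ is the characteristic polynomial of $A$. The inclusions in (K) say that $C$ is lower triangular. The integer $\nu$ is characterized by
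$$C_{ij}=0\ \text{ for }i<j+\nu,\qquad C_{j+\nu,j}\ne0\ \text{ for some }j. \tag{11}$$
Let $\xi^0$ be the function $\bar X_1$ obtained for $U=0$, defined on $[0,\infty)$.

*Proof of (i).* If $D\ne0$, use (7). If $\mathcal K_d\ne\mathbb R^d$, then $\mathbb EX_T\in e^{AT}X_0+\mathcal K_d$, which stays away from zero for $X_0\notin\mathcal K_d$.

Otherwise, take the largest $j$ such that $C_{ij}\ne0$ for some $i<j$. The first $j-1$ coordinates of $X$ solve a linear SDE whose input is the $j$-th coordinate, and this input enters the noise. Apply (7) to that subsystem. ∎

*Proof of (ii).* Fix $\eta\in(0,T)$. Let $\zeta$ be a function of Gevrey order $3/2$, compactly supported in $(0,\infty)$ and equal to $1$ on $[\eta,T]$. By (H3), $\xi^0$ is analytic on $(0,\infty)$. So $f=-\varpi(\partial_t)(\zeta\xi^0)$ is of Gevrey order $3/2$, and $|\hat f(i\omega)|\le Ke^{-|\omega|^{2/3}/K}$.

Lemma 3 gives a deterministic $\bar U$ with $k*\bar U=f$. For this control, $\bar X_1=(1-\zeta)\xi^0$, so
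$$\bar X(t)=0\quad\text{for }\eta\le t\le T. \tag{12}$$
This construction does not depend on $C$. When $C=0$, we have $X=\bar X$. ∎

For (iii), put
$$p=2\nu+1,\qquad \gamma_*=\frac p{2\tau_*},\qquad\text{so that }\alpha=e^{\gamma_*T}.$$
The idea is as follows. When the second moment has size $e^{-2L}$, we can afford a gain $e^L$, and hence a delay $\tau_*/L$. Each delay period reduces the second moment by a factor $L^{p}$. This suggests $\dot L=\gamma_*L\log L$, which we now justify from both sides.

### B. Lower bound

Fix $\gamma>\gamma_*$ and $\eta\in(0,T)$. Choose $\tau'<\tau<\tau_*$ with $2\gamma\tau'>p$. Choose $\gamma_1\ge\gamma$, independent of $\eta$, with $\gamma_1\tau_0>p$. Let $\gamma(t)=\gamma$ for $t\le T-\eta$, and $\gamma(t)=\gamma_1$ afterwards. Define
$$\dot L=\gamma(t)L\log L,\qquad L(0)=L_0,\qquad w=e^{2L}.$$
Since $\dot L$ is nondecreasing,
$$w(s+t)\ge w(s)\,L(s)^{2\gamma(s)L(s)t}. \tag{13}$$

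By (11), the matrix $A^\nu C$ is lower triangular, with diagonal entries $C_{j+\nu,j}$ for $j\le d-\nu$. It therefore has a real left eigenvector $\lambda$:
$$\lambda^\top A^\nu C=\mu\lambda^\top,\qquad \mu\ne0 .$$
Let $g=(e^{A\cdot}B)*k$. Each component of $g$ satisfies (H1).

*Step 1: a deterministic inequality.* We claim the following for large $L_0$. For all $s\in[0,T)$, $x\in\mathbb R^d$ and $v\in L^2(0,T-s)$, the function $\xi(t)=e^{At}x+(g*v)(t)$ satisfies
$$w(s)\frac{(\lambda^\top A^\nu x)^2}{\mu^2}\le\int_0^{T-s}\big[w(s+t)(\lambda^\top\xi(t))^2+|v(t)|^2\big]dt+Kw(T)|\xi(T-s)|^2. \tag{14}$$

Write $L=L(s)$, $q(t)=\lambda^\top e^{At}x$ and $f=\lambda^\top g*v$. Since $\varpi(\partial_t)q=0$, we have
$$q(t/L)=\sum_{j<d}L^{-j}q^{(j)}(0)\,q_{j,L}(t),$$
where the functions $q_{j,L}$ do not depend on $x$ and tend to $t^j/j!$ locally uniformly. Hence, for fixed $0\le t_1<t_2$ and large $L$,
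$$L\int_{t_1/L}^{t_2/L}q^2\asymp\sum_{j<d}L^{-2j}q^{(j)}(0)^2. \tag{15}$$
In particular $(\lambda^\top A^\nu x)^2\le KL^p\int_{t_1/L}^{t_2/L}q^2$. There are three cases.

*Case $s\le T-\eta$.* Take $M$ and $\theta$ from Lemma 2(ii). For large $L_0$, we have $M/L\le\eta$. Let $I=\int_{\tau'/L}^{\tau/L}q^2$. By (15), $\int_0^{M/L}q^2\le KI$. Since $f=\lambda^\top\xi-q$, the lemma gives
$$I\le2\int_{\tau'/L}^{\tau/L}(\lambda^\top\xi)^2+2e^{-\theta L}\Big(2\int_{\tau/L}^{M/L}(\lambda^\top\xi)^2+KI+e^{-2L}\int|v|^2\Big).$$
After absorbing the term in $I$,
$$I\le4\int_{\tau'/L}^{M/L}(\lambda^\top\xi)^2+4e^{-(2+\theta)L}\int|v|^2 .$$
Multiply by $KL^pw(s)$. For large $L_0$, (13) and $2\gamma\tau'>p$ give $4KL^pw(s)\le w(s+t)$ for $t\ge\tau'/L$. Also $4KL^pe^{-\theta L}\le1$. This proves (14).

*Case $s>T-\eta$ and $s+\tau_0/L\le T$.* On the window $[\tau_0/(2L),\tau_0/L]$, Lemma 2(i) gives
$$\int q^2\le2\int(\lambda^\top\xi)^2+2e^{-3L}\int_0^{T-s}|v|^2 .$$
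Conclude as in the first case, using $\gamma_1\tau_0>p$.

*Case $s+\tau_0/L>T$.* Lemma 2(i) gives $|x|^2\le K|\xi(T-s)|^2+Ke^{-3L}\int|v|^2$. This implies (14).

*Step 2: summation over the noise.* Let $\|U\|^2\le\mathcal E=e^{L_0}$ and $Z=\lambda^\top X$. By Lemma 5,
$$X^s(t)=e^{At}CX_s+(g*U^s)(t).$$
Apply (14) with $x=CX_s$ and $v=U^s$. By the choice of $\lambda$, its left side is exactly $w(s)Z_s^2$. Integrate over $s$, take expectations, and use (5) and Itô's isometry for $X_T$:
$$\mathbb E\int_0^TwZ^2\le\Big(\mathbb E\int_0^TwZ^2-\int_0^Tw\bar Z^2\Big)+\mathcal E+Kw(T)\,\mathbb E|X_T|^2 .$$
The common term is finite and cancels. Thus
$$e^{2L_0}\|\bar Z\|^2\le e^{L_0}+Kw(T)\,\mathbb E|X_T|^2. \tag{16}$$

*Step 3: the mean is not small.* The identity $\bar Z=\sum_i\lambda_i\bar X_1^{(i-1)}$ is an ODE for $\bar X_1$ of order less than $d$. Solving it backward from $T$ gives
$$\|\bar X_1\|^2\le K\big(\|\bar Z\|^2+|\bar X(T)|^2\big).$$
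The function $\xi^0$ is $C^d$, and its derivatives of orders $0,\dots,d-1$ at $t=0$ form the vector $X_0\ne0$. By Lemma 2(i), $|\bar X_1-\xi^0|\le e^{-L_0}$ on $[0,\tau_0/L_0]$. Therefore $\|\bar X_1\|^2\ge L_0^{1-2d}/K$.

Combining these bounds with (16),
$$e^{2L_0}L_0^{1-2d}\le Ke^{L_0}+Kw(T)\,\mathbb E|X_T|^2 .$$
For large $L_0$, it follows that
$$\mathcal V(e^{L_0})\ge e^{-2L(T)},\qquad \log L(T)=e^{\gamma(T-\eta)+\gamma_1\eta}\log L_0 .$$
Since $\mathcal V$ is nonincreasing, it is always positive. Let $\eta\downarrow0$ and then $\gamma\downarrow\gamma_*$. The upper limit in (iii) is at most $\alpha$.

### C. Upper bound

Fix $\gamma\in(0,\gamma_*)$ and $\eta\in(0,T)$. Choose $\tau>\tau_*$ with $2\gamma\tau<p$, and take $\varphi_L$, $M$, $\theta$ from Lemma 4.

*Step 1: cancelling one impulse.* Define a matrix $\Xi_L(t)$ by
$$\Xi_L(t)x=\big(\partial_t^j[\chi_L(t)\,e_1^\top e^{At}x]\big)_{0\le j<d}.$$
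Then $\Xi_L(0)=I$, and $\Xi_L=0$ after $M/L$. Moreover $\dot\Xi_Lx=A\Xi_Lx+Bf$, where
$$f=\varpi(\partial_t)[\chi_L\,e_1^\top e^{At}x]=\sum_{j<d}\varphi_L^{(j)}(t)\,c_j^\top e^{At}x$$
for fixed vectors $c_j$. Write $e^{At}=\frac1{2\pi i}\oint e^{\zeta t}(\zeta-A)^{-1}d\zeta$ and use Lemma 4(c). This gives
$$|\hat f(i\omega)|\le K|x|(1+|\omega|)^de^{L-b\sqrt{|\omega|/2}} .$$
Lemma 3, with a slightly smaller $b$, gives $f=k*(\Upsilon_Lx)$ with $|\Upsilon_L(t)|\le Ke^L$ on $[0,T]$.

Let $S_L=\mathrm{diag}(1,L^{-1},\dots,L^{1-d})$. Then $|S_LAS_L^{-1}|\le KL$, and $|S_LCS_L^{-1}|\le KL^{-\nu}$ by (11). Leibniz's formula and Lemma 4(a),(b) yield
$$|S_L\Xi_L(t)CS_L^{-1}|\le KL^{-\nu}\big(\mathbf 1_{t\le\tau/L}+e^{-\theta L}\mathbf 1_{t\le M/L}\big). \tag{17}$$

*Step 2: the feedback.* Let $L(t)=L_0$ on $[0,\eta]$, and $\dot L=\gamma L\log L$ afterwards. Put $n(t)=\lfloor L(t)\rfloor$ and $w=e^{2L}$. With $\bar U$ and $\bar X$ from (12), define
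$$X_t=\bar X(t)+\int_0^t\Xi_{n(s)}(t-s)CX_s\,dW_s,$$
$$U_t=\bar U(t)+\int_0^t\Upsilon_{n(s)}(t-s)CX_s\,dW_s .$$
The first equation is a linear Volterra equation with a bounded kernel. It has a unique adapted solution with bounded second moments. By the stochastic Fubini theorem, $X$ solves (1) for the control $U$.

*Step 3: estimates.* Let $Y(t)=w(t)\,\mathbb E|S_{n(t)}X_t|^2$. For $s\le t$, we have $|S_{n(t)}x|\le|S_{n(s)}x|$. Itô's isometry and (17) therefore give
$$Y(t)\le w(t)|\bar X(t)|^2+K\int_0^t\frac{w(t)}{w(s)}\,n(s)^{-2\nu}\Big(\mathbf 1_{t-s\le\frac{\tau}{n(s)}}+e^{-2\theta n(s)}\mathbf 1_{t-s\le\frac{M}{n(s)}}\Big)Y(s)\,ds. \tag{18}$$

On the range $t-s\le M/n(s)$, we have $\log L(t)\le e^{\gamma M/n(s)}\log L(s)$. So $L(t)/n(s)\to1$ uniformly as $L_0\to\infty$, and the range has length at most $2M/L(t)$. Moreover
$$w(t)/w(s)\le L(t)^{2\gamma L(t)(t-s)} .$$
The second term of (18) is thus at most
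$$K\,L(t)^{-p}\big(L(t)^{2\gamma\tau+o(1)}+e^{-\theta L(t)}L(t)^{2\gamma M+o(1)}\big)\sup Y .$$
Since $2\gamma\tau<p$, this is at most $\frac12\sup Y$ for large $L_0$. By (12), the first term of (18) is at most $Ke^{2L_0}$. Hence $\sup Y\le Ke^{2L_0}$, and
$$\mathbb E|X_t|^2\le KL(t)^{2d}e^{2L_0-2L(t)}.$$

Now $L(T)=L_0^{\exp(\gamma(T-\eta))}$ is a fixed power of $L_0$, with exponent greater than one. For large $L_0$, we conclude that $\mathbb E|X_T|^2\le e^{-L(T)}$ and
$$\|U\|^2\le K+K\int_0^Te^{2L(s)}\,\mathbb E|X_s|^2ds\le e^{3L_0}.$$
Thus $\mathcal V(e^{3L_0})\le e^{-L(T)}$. Let $\eta\downarrow0$ and $\gamma\uparrow\gamma_*$. The lower limit in (iii) is at least $\alpha$, which completes the proof of Theorem 7. ∎

**Remark 8.** Suppose that (K) and (H3) hold, but that $H$ is a nonzero proper rational function. This includes direct actuation. Then $X_T=0$ can be reached with finite energy.

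Indeed, every smooth $f$ that vanishes for $t\le0$ can now be written as $k*v$, with $v$ bounded on $[0,T]$ in terms of finitely many derivatives of $f$. So (12) still holds. Take $\varphi_L=L\beta(L\,\cdot)$, so that $|\Upsilon_L|\le KL^m$ for some $m$. Repeat Section V-C on compact subintervals of $[0,T)$, with
$$L(t)=\frac{L_0T}{T-t},\qquad w=L^{2m+2d}.$$
The ratio $w(t)/w(s)$ in (18) is now bounded. For a large fixed $L_0$, $Y$ is therefore bounded on $[0,T)$, and $\mathbb E|X_t|^2=O(L(t)^{-2m-2})$. The energy is finite and $X_T=0$. The obstruction in (iii) is thus lost in any finite-dimensional truncation of the conductor.

## VI. Examples

**The example of [1].** Take $\ell=1$, $A=B=2$, $C=1$, $D=\frac12$, $X_0=u_0=1$ and $Q=G=10$. We are in case (R), with
$$F=-10,\qquad P(t)=\tfrac12+\tfrac{19}2e^{-20(T-t)},\qquad \mathbb E(X_t^*)^2=e^{-20t},\qquad \varepsilon_0=11 .$$
Hence
$$\Gamma=\tfrac{121}4P(0)+10(1-e^{-20T})+3800\,Te^{-20T}.$$
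For $T=1$, the first two terms of the optimal cost are approximately $0.5+16/\log(1/r)$. To leading order, halving the excess cost requires squaring the energy.

**Additive noise.** Let $dX=(aX+y)dt+\sigma dW$, with $Q=1$ and $G=0$. Appending a constant coordinate puts us in case (S), with $J_*=0$ and $\Gamma=X_0^2+\sigma^2T$. If $\Gamma>0$, then
$$\mathcal J(\mathcal E)\sim\frac{2\ell^2(X_0^2+\sigma^2T)}{\pi\log\mathcal E}.$$
The variance floor of [2]–[4] therefore disappears, but only at a logarithmic rate.

**Multiplicative noise.** For $dX=(aX+y)dt+\sigma X\,dW$ with $\sigma X_0\ne0$, the exponent is $\alpha=e^{\pi T/(2\ell^2)}$, whatever the values of $a$ and $\sigma$. For a double integrator with position $x_1$ and velocity $x_2$, the result depends on where the noise enters:

| Noise term | Conclusion of Theorem 7 |
|---|---|
| $x_1\,dW$ in the velocity equation | $\alpha=e^{3\pi T/(2\ell^2)}$ |
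| $x_2\,dW$ in the velocity equation | $\alpha=e^{\pi T/(2\ell^2)}$ |
| $x_2\,dW$ in the position equation | positive floor for generic $X_0$ |

## VII. Conclusion and Perspectives

A heat conductor limits the regulation of a linear SDE through a dead time that depends, to leading order, only on the distance to the actuator and on the available energy. This dead time gives the leading excess cost in two classes of LQ problems. It also gives the exact exponent of the terminal second moment for every SDE with nonzero noise that satisfies (K), from every nonzero initial state.

We have not treated the remaining singular weights, several temperature inputs, or random coefficients. It would also be of interest to verify (H2) in nonconvex domains, where $\ell$ should become the geodesic distance.

## References

[1] G. Velho, J. Auriol, I. Boussaada, R. Bonalli, "Optimal control of an interconnected SDE - parabolic PDE system," arXiv:2504.01475, 2025.

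[2] G. Velho, R. Bonalli, J. Auriol, I. Boussaada, "Mean-covariance steering of a linear stochastic system with input delay and additive noise," arXiv:2311.14121, 2023.

[3] G. Velho, J. Auriol, R. Bonalli, I. Boussaada, "Stabilization and optimal control of interconnected SDE - scalar PDE system," arXiv:2405.08600, 2024.

[4] G. Velho, J. Auriol, I. Boussaada, R. Bonalli, "Stabilization and optimal control of an interconnected $n+m$ hetero-directional hyperbolic PDE-SDE system," arXiv:2502.06315, 2025.

[5] Y.-I. Gamrani, J. Auriol, "Optimal boundary control for coupled PDE-SDE systems in a stochastic framework," arXiv:2612.01734, 2026.

[6] J. A. Bárcena-Petisco, E. Zuazua, "Tracking controllability for the heat equation," arXiv:2310.00314, 2023.

[7] L. Davron, P. Lissy, "Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2," arXiv:2511.07326, 2025.

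[8] F. Huang, Z. Liu, "A counterexample to single-control null controllability of stochastic heat equations," arXiv:2611.34337, 2026.

[9] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[10] H. Kwakernaak, R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control*, vol. 17, 1972.

[11] P. Martin, L. Rosier, P. Rouchon, "Null controllability of the heat equation using flatness," *Automatica*, vol. 50, 2014.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[13] J. Yong, X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

[14] Q. Lü, Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.
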